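# The Strong Law of Large Numbers for Weighted *k*-Means without Uniqueness

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $X$ take values in a separable uniformly convex Banach space, with $E\|X\|^p<\infty$. If $X$ has several $k$-means for the loss $t^p$, the empirical $k$-means need not converge. We prove that giving the $j$-th observation the weight $1/j$ makes them converge a.s., in norm, to a single random $k$-mean, provided that different $k$-means have different error functions on the support of $X$. This proviso holds for every law with full support and every finite-dimensional density, and a fixed random penalty removes it. For a continuous nondecreasing loss $\Phi$ and $k\ge2$, a (randomized) procedure converging to a $k$-mean under every law of finite distortion exists if and only if $\Phi(t+1)/\Phi(t)\to1$. For best $k$-nets, with $k\geq 2$ and in dimension at least two, no procedure converges to a solution under every bounded law.

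## 1. Introduction

A quantizer replaces a random signal by the nearest of $k$ fixed points. In practice these points are fitted to a sample, and fitted again as the sample grows. One would like them to settle down, and to do so at an optimal position.

Let $X$ be a random variable in a Banach space $B$, and let $\Phi$ be a continuous nondecreasing loss. A *$k$-mean* of $X$ is a set $H$ of at most $k$ points which minimizes the distortion

$$F(H)=E\,\Phi(d(X,H)),\qquad d(x,H)=\min_{h\in H}\|x-h\|. \tag{1}$$

If $X$ is bounded, a *best $k$-net* is a set of at most $k$ points which minimizes $\operatorname{ess\,sup}d(X,H)$.

Cuesta and Matrán [4] proved the Strong Law of Large Numbers (SLLN) for both problems in uniformly convex spaces, under the hypothesis that the solution is unique. This hypothesis is hard to verify, and it fails for the standard normal law in the plane for every $k\ge2$. Their paper ends with an example of divergence, and with the observation that a strong law without uniqueness would need something more.

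We show that for $k$-means what is needed is a change of weights. Given independent copies $X_1,X_2,\dots$ of $X$, let $H_n$ minimize

$$\sum_{j=1}^n w_j\,\Phi(d(X_j,H)). \tag{2}$$

With equal weights, the sampling error keeps changing the ranking of the different $k$-means. With suitably decreasing weights the accumulated error converges, and its limit breaks the tie once and for all. For $B$ separable and uniformly convex we obtain the following results.

* If $\Phi(t)=t^p$, $E\|X\|^p<\infty$ and $w_j=1/j$, then $H_n$ converges a.s. in norm to a $k$-mean, provided that distinct $k$-means have distinct functions $d(\cdot,H)$ on the support of $X$ (Corollary 9). Deterministic weights with this property exist for every strictly increasing $\Phi$ such that $\Phi(t+1)/\Phi(t)\to1$ (Theorem 8).
* After a fixed random penalty is added to (2), neither the proviso nor the strict monotonicity is needed (Theorem 10).
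* In Hilbert space, for the quadratic loss and $k\ge2$, the nonincreasing weights which work are exactly those with $\sum w_j=\infty$ and $\sum w_j^2<\infty$ (Theorem 11).
* If $k\ge2$ and $\Phi(t+1)/\Phi(t)\not\to1$, no procedure converges to a $k$-mean under every law of finite distortion (Theorem 14). The same is true of best $k$-nets and bounded laws when $k\ge2$ and $\dim B\ge2$ (Theorem 15).

The method also applies to Fréchet means and other minimization problems with a compact parameter space (Theorem 12). Its price is speed, since with $w_j=1/j$ the first observation keeps a share of about $1/\log n$. In the setting of Theorem 11, other weights give an excess distortion $o(n^{-1/2}\log n)$.

The proof has two main steps. First we show that the centered criterion is almost increasing in $n$. This rests on sample compression [15] and on a greedy argument known from core-sets [1] and from the dimension-free Helly theorem [8]. Then we show that the limit criterion has essentially one minimizer. For Gaussian processes such a statement is due to Kim and Pollard [12]. Our process may be built from discrete variables, and we use Sperner's theorem, as Erdős [6] did for the Littlewood–Offord problem. The negative results use an alternating construction of the kind found in the theory of discernibility [5].

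The SLLN for $k$-means goes back to Pollard [18]; see [21] for means in compact metric spaces. Without uniqueness, the known theorems say that the empirical solutions approach the *set* of solutions. See Pärna [16], Lember [14] and Jaffe [9], and, for Fréchet means, [7, 10, 20]. Blanchard and Jaffe [3] estimate the whole set by means of near-minimizers. The two conditions on the weights in Theorem 11 are those imposed on step sizes in stochastic approximation [19]. We know of no earlier theorem giving a.s. convergence of global empirical minimizers to one point of an arbitrary set of $k$-means.

## 2. Notation and Preliminary Results

Throughout, $B\neq\{0\}$ is a real separable uniformly convex Banach space. The loss $\Phi:[0,\infty)\to[0,\infty)$ is continuous, nondecreasing and not identically zero, with $\Phi(0)=0$. The law of $X$ is $P$ and its support is $S$.

We regard $H=(h_1,\dots,h_k)$ both as a set and as a point of $B^k$, normed by $\|H\|=\max_i\|h_i\|$. We put $K_\rho=\{H:\|H\|\le\rho\}$ and $f_H=\Phi(d(\cdot,H))$. Convergence of sets refers to the Hausdorff distance. The infimum of (1) is $V_k$, and we put $V_0=f_\emptyset=\Phi(\infty)=\sup\Phi$.

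The growth condition on the loss is

$$\lim_{t\to\infty}\Phi(t+1)/\Phi(t)=1. \tag{3}$$

Under (3), $V_k<\infty$ is equivalent to $E\Phi(\|X\|)<\infty$, and $F$ is then finite everywhere. We say that $\Phi$ is of *polynomial type* if, for some $C,\beta>0$,

$$\Phi(t+s)-\Phi(t)\le C(1+t)^Cs^\beta\quad(t\ge0,\ 0\le s\le1),\qquad \Phi(t+1)/\Phi(t)=1+O(t^{-\beta}).$$

Examples are $t^p$ for $p>0$, Huber's loss, $\min(t^2,1)$ and $(t-r)_+$.

We call $P$ *separating* if two $k$-means whose distance functions agree on $S$ are equal as sets. (A similar identification of Fréchet means appears in [7].) A separating law has at least $k$ points in its support.

Weights are always positive and nonincreasing, and $W_n=w_1+\dots+w_n$. If $W_n\to\infty$, summation by parts shows that

$$\frac1n\sum_{j\le n}y_j\to y\quad\Longrightarrow\quad\frac1{W_n}\sum_{j\le n}w_jy_j\to y. \tag{4}$$

A sequence of *weighted empirical $k$-means* is any sequence $\{H_n\}$ which minimizes (2) up to an additive error tending to zero.

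We shall use four known results.

**Skorohod's Representation Theorem.** If $Q_n\to P$ weakly on a Polish space, there are random variables $Y_n,Y$ with laws $Q_n,P$ such that $Y_n\to Y$ a.s.

**Pisier's Renorming Theorem** [17]. There are a norm $|\cdot|$ on $B$ and constants $c\ge1$, $q\ge2$, $\kappa>0$ such that $\|x\|\le|x|\le c\|x\|$ and

$$|x|,|y|\le1\quad\Longrightarrow\quad |(x+y)/2|\le1-\kappa|x-y|^q. \tag{5}$$

**Hoeffding's Inequality.** A sum of at most $n$ independent variables, each bounded in absolute value by $b$, falls short of its mean by $t$ or more with probability at most $\exp(-t^2/(2nb^2))$.

**Sperner's Theorem.** A family of subsets of an $N$-point set, none of which contains another, has at most $\binom N{\lfloor N/2\rfloor}$ members.

## 3. SLLN for Weighted *k*-Means

Subsection A constructs the limit of the centered criterion and studies its minimizers. The strong laws are deduced in subsection B.

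### A. Auxiliary Lemmata

The first lemma is the argument of Proposition 2 and Corollary 4 in [4], with uniqueness left out; see also [14].

**Lemma 1.** *Let $V_k<\infty$. Then $k$-means exist. Suppose that $Q_n\to P$ weakly and $\limsup\int f_{H_n}\,dQ_n\le V_k$. Then:*

a) *Every weak limit of a subsequence of $\{H_n\}$ is a $k$-mean.*

b) *If $V_{k-1}>0$, the sequence $\{H_n\}$ is bounded. Moreover, for every $k$-mean $H$ and every $i$, some point of $S$ is strictly closer to $h_i$ than to the other centers.*

c) *If $V_{k-1}>0$ and $\Phi$ is strictly increasing, weakly convergent subsequences converge in norm.*

*Proof.* Any subsequence can be refined so that $h_i^n$ converges weakly to some $h_i$ for $i$ in a set $J$, and $\|h_i^n\|\to\infty$ for $i\notin J$. Since $B$ is separable, we may also assume that $d(x,H_n)\to\tau(x)\in[0,\infty]$ for every $x$. With $H_J=\{h_i:i\in J\}$ we have $\tau\ge d(\cdot,H_J)$. In a Skorohod representation $d(Y_n,H_n)\to\tau(Y)$, so Fatou's Lemma gives

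$$V_{|J|}\le F(H_J)\le\int\Phi(\tau)\,dP\le V_k. \tag{6}$$

This proves a). Applied to $Q_n=P$ and a minimizing sequence, it also proves existence, after completing $H_J$ arbitrarily.

If $V_{k-1}>0$, then $V_k<V_{k-1}$. This is clear if $V_{k-1}=\infty$. Otherwise, add to a $(k-1)$-mean a point of $S$ at which its loss is positive. Hence (6) forces $|J|=k$, and no center of a $k$-mean can be deleted without changing its distance function on $S$. This gives b).

In case c), (6) and continuity give $\tau=d(\cdot,H)$ on $S$. Let $x\in S$ be strictly closer to $h_i$ than to the other centers. For $l\ne i$ we have $\liminf\|x-h_l^n\|>\tau(x)$, so $\|x-h_i^n\|\to\|x-h_i\|$. By uniform convexity, $h_i^n\to h_i$ in norm. ∎

When $\Phi$ is strictly increasing, $V_{k-1}>0$ means that $S$ has at least $k$ points.

**Lemma 2.** *Let $\Phi$ be strictly increasing and $V_k<\infty$. Then $P$ is separating if $S$ is the closure of an open set, or if $B$ is finite-dimensional and $P$ has a density.*

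*Proof.* By strict convexity, the norm restricted to a line is first strictly decreasing and then strictly increasing. Hence, for $g\ne h$, the closed set $\{x:\|x-g\|=\|x-h\|\}$ meets each line parallel to $g-h$ at most once. Such a bisector is therefore nowhere dense, and in finite dimension it is Lebesgue null.

Let the $k$-means $H,G$ have the same distance function on $S$, and suppose that $h\in H\setminus G$. Let $O$ be the open set of points strictly closer to $h$ than to the rest of $H$. It meets $S$, by Lemma 1 b). But $O\cap S$ is covered by the bisectors of $h$ and the points of $G$, which is impossible under either hypothesis. ∎

For a finite family $\mathscr B$ of closed $\|\cdot\|$-balls with nonempty intersection, let $z(\mathscr B)$ be the point of the intersection with least $|\cdot|$-norm. For the empty family, $z=0$. The next lemma is a form of the dimension-free Helly theorem [8].

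**Lemma 3.** *Suppose that the balls of $\mathscr B$ have a common point $h$ with $\|h\|\le\rho$, and let $\eta>0$. There is a subfamily $\mathscr B'$, with at most $\kappa^{-1}(c\rho/\eta)^q$ members, such that $\|z(\mathscr B')\|\le c\rho$ and $z(\mathscr B')$ lies within distance $\eta$ of every ball of $\mathscr B$.*

*Proof.* Every subfamily satisfies $|z|\le|h|\le c\rho$. Start with the empty one. As long as the current point $u$ is farther than $\eta$ from some ball, add that ball and let $v$ be the new point. Then $|u|\le|v|$ and $|u-v|>\eta$. Since $(u+v)/2$ lies in the old intersection, (5) gives

$$|u|\le|(u+v)/2|\le|v|-\kappa|u-v|^q|v|^{1-q}\le|v|-\kappa\eta^q(c\rho)^{1-q}.$$

This bounds the number of steps as claimed. ∎

For the rest of this subsection assume (3) and $V_k<\infty$. Fix a $k$-mean $H^0$ and put $g_H=f_H-f_{H^0}$, so that $Eg_H(X)\ge0$ for every $H$.

Let $\eta_n=n^{-1/(4q)}$. Choose $R_n\to\infty$, with $\Phi(R_n/2)>0$, so slowly that $R_n\le n$ and $\Phi(2R_n)\le n^{1/8}$ for large $n$, and that

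$$\omega_n=\sup_{t\le2R_n}\{\Phi(t+4\eta_n)-\Phi(t)\}\to0.$$

Put

$$\zeta_n=\sup_{t\ge R_n/2}\frac{\Phi(t+1)}{\Phi(t)}-1,\qquad a_n=\max_{j\le n}\ j\,(j^{-1/8}+\omega_j+\zeta_j).$$

The sequence $\{a_n\}$ is nondecreasing, is $o(n)$, and depends on neither $P$ nor $k$. If $\Phi$ is of polynomial type, we take for $R_n$ a multiple of a small power of $n$. Then $a_n=O(n^{1-\alpha})$ for some $\alpha>0$.

**Proposition 4.** *For every $\rho$ there is a constant $C$ such that, a.s., for all large $n$,*

$$\sum_{l<j\le n}g_H(X_j)\ge-Ca_n\qquad\text{for all }H\in K_\rho\text{ and }0\le l<n. \tag{7}$$

*Proof.* We may assume that $H^0\in K_\rho$. Below, $n$ is large, and constants may depend on everything except $n$, $l$, $H$ and the sample.

*Truncation.* For $H\in K_{c\rho}$, the distance $d(x,H)$ differs from $\|x\|$ by at most $c\rho$. Hence, if $\|x\|>R_n$,

$$|g_H(x)|\le\big((1+\zeta_n)^{\lceil2c\rho\rceil}-1\big)\Phi(\|x\|)\le C_1\zeta_n\Phi(\|x\|). \tag{8}$$

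Let $\bar g_H(x)=g_H(x)1_{\{\|x\|\le R_n\}}$. For $H\in K_{c\rho}$ we then have

$$|\bar g_H|\le n^{1/8},\qquad E\bar g_H(X)\ge-C_1\zeta_nE\Phi(\|X\|). \tag{9}$$

*Compression.* Let $\pi:B\to B$ be a countably valued Borel map with $\|\pi x-x\|\le\eta_n$. Given $H\in K_\rho$, assign each $X_j$ with $j\le n$ and $\|X_j\|\le R_n$ to a nearest center $h_i$. Associate with $X_j$ the smallest ball around $\pi X_j$ which contains $h_i$ and whose radius is a multiple of $\eta_n$.

Apply Lemma 3 to the balls belonging to each center. We obtain $H'\in K_{c\rho}$ with $d(X_j,H')\le d(X_j,H)+4\eta_n$ for all these $j$. Consequently

$$\bar g_H(X_j)\ge\bar g_{H'}(X_j)-\omega_n\qquad(j\le n). \tag{10}$$

The set $H'$ is determined by the sample and a *code*, which consists of $k$ lists of pairs (index, radius). Each list has at most $s=\lfloor\kappa^{-1}(c\rho)^qn^{1/4}\rfloor$ entries. The radii are multiples of $\eta_n$ not exceeding $2n$, so there are at most $n^{3ks}$ codes.

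*Deviation.* Fix a code and an index $l<n$. Let $H'$ be the set given by the code, replaced by $H^0$ if it is undefined or lies outside $K_{c\rho}$. It is a Borel function of the at most $ks$ observations named in the code. Condition on these, and apply Hoeffding's Inequality and (9) to the others. Except with probability $\exp(-\sqrt n/2)$,

$$\sum_{l<j\le n}\bar g_{H'}(X_j)\ge-n^{7/8}-ks\,n^{1/8}-C_1n\zeta_nE\Phi(\|X\|). \tag{11}$$

Since $s=O(n^{1/4})$, the series $\sum_n n^{1+3ks}\exp(-\sqrt n/2)$ converges. So, a.s. for large $n$, (11) holds for every code and every $l$. Now (7) follows from (8), (10), (11) and the SLLN for the variables $\Phi(\|X_j\|)$. ∎

Call the weights *admissible* if

$$w_j\to0,\qquad\sum_jw_j=\infty,\qquad\sum_j(w_j-w_{j+1})a_j<\infty.$$

Such weights exist. Take an increasing sequence $n_i\ge2^i$ with $a_{n_i}\le2^{-i}n_i$, and put $w_j=\sum_{i:\,n_i\ge j}1/n_i$. If $\Phi$ is of polynomial type, the weights $w_j=1/j$ are admissible.

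For $\mathbf x=(x_j)\in S^{\mathbb N}$, write

$$L_n(H)=\sum_{j\le n}w_jg_H(x_j),\qquad Q_n=W_n^{-1}\sum_{j\le n}w_j\delta_{x_j}.$$

The function $L_n$ differs from the criterion (2) by a term which does not depend on $H$. We say that $\mathbf x$ is *regular* if:

(R1) $Q_n\to P$ weakly and $\int f_{H^0}\,dQ_n\to V_k$.

(R2) For every $\rho$, $\ \varepsilon_m(\rho)=\sup\{L_l(H)-L_n(H):m\le l\le n,\ H\in K_\rho\}\to0$ as $m\to\infty$.

By separability, the regular sequences form a Borel set.

**Corollary 5.** *If the weights are admissible, $(X_j)$ is a.s. regular.*

*Proof.* (R1) follows from (4) and the corresponding facts for equal weights. For (R2), put $T_i=\sum_{l<j\le i}g_H(X_j)$. By (7), for large $l$, all $n>l$ and all $H\in K_\rho$,

$$L_n(H)-L_l(H)=\sum_{l<i<n}(w_i-w_{i+1})T_i+w_nT_n\ge-C\sum_{i>l}(w_i-w_{i+1})a_i.$$

Here we used $w_na_n\le\sum_{i\ge n}(w_i-w_{i+1})a_i$. The right-hand side tends to zero as $l\to\infty$. ∎

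For a regular sequence, (R2) gives $\liminf_nL_n(H)\ge L_m(H)-\varepsilon_m(\rho)$ for $H\in K_\rho$. Hence the limit

$$Z(H)=\lim_nL_n(H)\in(-\infty,+\infty]$$

exists for *every* $H$, and $Z(H^0)=0$.

We now define the penalty. Fix a dense sequence $\{G_i\}$ in $B^k$. For $U=(U_i)\in(0,1)^{\mathbb N}$ put

$$\Psi_U(H)=\sum_i2^{-i}U_i\,\frac{\|H-G_i\|}{1+\|G_i\|}. \tag{12}$$

This function is continuous and convex, hence weakly lower semicontinuous, and it tends to infinity with $\|H\|$.

**Lemma 6.** *Let $W_n\to\infty$ and let $\mathbf x$ be regular. Suppose either that $\Psi=\Psi_U$, or that $\Psi=0$ and $V_{k-1}>0$. Let $H_n$ minimize $L_n+\Psi$ up to an error tending to zero. Then $\{H_n\}$ is bounded. If a subsequence converges weakly to $H$, then $H$ is a $k$-mean and minimizes $Z+\Psi$, and along this subsequence*

$$L_n(H_n)\to Z(H)<\infty,\qquad\Psi(H_n)\to\Psi(H).$$

*In particular, $\inf(L_n+\Psi)\to\min(Z+\Psi)$.*

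*Proof.* We have $L_n(H_n)+\Psi(H_n)\le\Psi(H^0)+o(1)$. Dividing by $W_n$ and using (R1), we see that Lemma 1 applies. It shows that weak limits are $k$-means, and that $\{H_n\}$ is bounded if $V_{k-1}>0$. If $V_{k-1}=0$, then $f_{H^0}=0$ on $S$ and $L_n\ge0$. In this case $\Psi_U(H_n)$ is bounded, and so is $\{H_n\}$.

Let all the $H_n$ lie in $K_\rho$, and work along the subsequence. Each $L_m$ is weakly sequentially lower semicontinuous, so

$$\liminf_nL_n(H_n)\ge\liminf_nL_m(H_n)-\varepsilon_m(\rho)\ge L_m(H)-\varepsilon_m(\rho).$$

Letting $m\to\infty$ we obtain, for every $G\in B^k$,

$$Z(H)+\Psi(H)\le\liminf L_n(H_n)+\liminf\Psi(H_n)\le\limsup\,(L_n+\Psi)(H_n)\le Z(G)+\Psi(G).$$

Thus $H$ is a minimizer. The choice $G=H^0$ gives $Z(H)<\infty$, and the choice $G=H$ gives the two limits. ∎

The next proposition replaces the hypothesis of uniqueness. It uses no geometry, so we state it for a general family of functions.

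**Proposition 7.** *Let $P$ be a law on a Polish space, with support $S$, and let $\Theta$ be a Polish space which is an increasing union of closed sets $K_1,K_2,\dots$. Let $g_\theta(x)$ be continuous on $\Theta\times S$, with each family $\{g_\theta:\theta\in K_\rho\}$ equicontinuous at every point of $S$. Suppose that, on a Borel set $\mathscr G\subset S^{\mathbb N}$ of probability one:*

a) *$Z_{\mathbf x}(\theta)=\sum_jw_jg_\theta(x_j)$ exists in $(-\infty,+\infty]$ for every $\theta$;*

b) *$\inf_\theta Z_{\mathbf x}(\theta)$ is a finite Borel function of $\mathbf x$.*

*Then, for almost every $\mathbf x$, the function $g_\theta-g_{\theta'}$ is constant on $S$ whenever $\theta$ and $\theta'$ both minimize $Z_{\mathbf x}$.*

*Proof.* Fix an integer $\rho$, points $u,v$ in a countable dense subset of $S$, and rationals $a<b$. Let $A$ be the set of those $\mathbf x\in\mathscr G$ for which $Z_{\mathbf x}$ has global minimizers $\theta,\theta'\in K_\rho$ with

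$$g_\theta(u)-g_\theta(v)<a,\qquad g_{\theta'}(u)-g_{\theta'}(v)>b. \tag{13}$$

The exceptional set is covered by countably many such sets, so it suffices to prove that $A$ is null. Being a projection of a Borel set, $A$ is analytic, hence universally measurable [11]. This justifies the conditioning below.

Choose neighborhoods $O_u$ of $u$ and $O_v$ of $v$ on which every $g_\theta$, $\theta\in K_\rho$, differs from its value at $u$, respectively $v$, by less than $(b-a)/4$. Generate the sample from two independent samples $(X_j')$, $(X_j'')$ and independent fair bits $\sigma_j$, by putting $X_j=X_j'$ if $\sigma_j=1$ and $X_j=X_j''$ otherwise.

Since $u,v\in S$, there are a.s. infinitely many $j$ with $X_j'\in O_u$ and $X_j''\in O_v$. Let $J$ consist of the first $N$ of them. Condition on both samples and on the bits outside $J$. The sample is then a function $\mathbf x^I$ of the uniformly distributed subset $I=\{j\in J:\sigma_j=1\}$.

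Suppose that $I\subsetneq I'$ and that $\mathbf x^I$ and $\mathbf x^{I'}$ both belong to $A$. Then

$$Z_{\mathbf x^{I'}}=Z_{\mathbf x^I}+\Delta,\qquad\Delta(\theta)=\sum_{j\in I'\setminus I}w_j\big(g_\theta(X_j')-g_\theta(X_j'')\big).$$

In $K_\rho$, take a minimizer $\theta$ of $Z_{\mathbf x^I}$ satisfying the first inequality of (13), and a minimizer $\theta'$ of $Z_{\mathbf x^{I'}}$ satisfying the second. Both criteria are finite at both points, and the two minimality relations give $\Delta(\theta')\le\Delta(\theta)$. On the other hand, for every $j\in J$,

$$g_\theta(X_j')-g_\theta(X_j'')<\frac{a+b}2<g_{\theta'}(X_j')-g_{\theta'}(X_j'').$$

So $\Delta(\theta)<\Delta(\theta')$, a contradiction.

Sperner's Theorem therefore applies to the family $\{I:\mathbf x^I\in A\}$. The probability of $A$ is at most $2^{-N}\binom N{\lfloor N/2\rfloor}$, which tends to zero as $N\to\infty$. ∎

### B. SLLN Theorems

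**Theorem 8** (SLLN without uniqueness). *Let $\Phi$ be strictly increasing and satisfy (3), and let the weights be admissible. Suppose that $E\Phi(\|X\|)<\infty$ and that $S$ has at least $k$ points. Then, a.s., there is a $k$-mean $H_\infty$, depending on the sample, such that every sequence $\{H_n\}$ of weighted empirical $k$-means has the following properties.*

a) *It is relatively compact in norm, its cluster points are $k$-means, and $d(x,H_n)\to d(x,H_\infty)$ for all $x\in S$.*

b) *If $P$ is separating, then $H_n\to H_\infty$.*

*Proof.* By Corollary 5 the sample is a.s. regular. Lemma 6, with $\Psi=0$, and Lemma 1 c) show that $\{H_n\}$ is relatively compact, and that its cluster points are $k$-means which minimize $Z$.

Apply Proposition 7 with $\Theta=B^k$ and with $\mathscr G$ the set of regular sequences. Equicontinuity follows from the uniform continuity of $\Phi$ on bounded intervals. Hypothesis b) holds because $\min Z=\lim_n\inf_HL_n(H)$.

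Thus, a.s., if two $k$-means $H,G$ minimize $Z$, then $f_H-f_G$ is constant on $S$. The constant is zero, since $F(H)=F(G)$. Hence $d(\cdot,H)=d(\cdot,G)$ on $S$. Taking for $H_\infty$ any $k$-mean which minimizes $Z$, we obtain both statements. ∎

Together with Lemma 2, this gives:

**Corollary 9.** *Let $p>0$ and $E\|X\|^p<\infty$, and let $H_n$ minimize $\sum_{j\le n}j^{-1}d(X_j,H)^p$. If $P$ is separating, then $H_n$ converges a.s. to a $k$-mean of $X$. This is so, in particular, if $S$ is the closure of an open set, or if $B$ is finite-dimensional and $P$ has a density.*

Not every law is separating. For the quadratic loss, the uniform law on the vertices of a Euclidean square has two 2-means, and all four vertices are equally far from both. For such laws we claim only part a) of Theorem 8. The penalty removes this restriction.

**Theorem 10** (SLLN for every law). *Let $\Phi$ satisfy (3), let the weights be admissible, and suppose that $E\Phi(\|X\|)<\infty$. Let $U_1,U_2,\dots$ be independent uniform variables on $(0,1)$, independent of the sample. If $H_n$ minimizes*

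$$\sum_{j\le n}w_j\Phi(d(X_j,H))+\Psi_U(H)$$

*up to an error tending to zero, then $H_n$ converges a.s., in the norm of $B^k$, to a $k$-mean of $X$.*

*Proof.* Fix a regular sample, and let a subsequence of $\{H_n\}$ converge weakly to $H$. By Lemma 6, $\Psi_U(H_n)\to\Psi_U(H)$ along it. Each term of (12), and the sum of the remaining terms, is weakly lower semicontinuous. Hence $\|H_n-G_i\|\to\|H-G_i\|$ for every $i$, and

$$\limsup\|H_n-H\|\le2\inf_i\|H-G_i\|=0.$$

In view of Lemma 6, it remains to prove that $Z+\Psi_U$ has a.s. only one minimizer. Its minimum $\varphi(\mathbf x,U)$ is finite and Borel, by the same lemma, and is concave in each $U_i$. By Fubini's Theorem, all the partial derivatives $\partial\varphi/\partial U_i$ exist a.s.

If $H$ is a minimizer, then $(Z+\Psi_U)(H)$ is an affine function of $U_i$ which touches $\varphi$ from above. Therefore

$$2^{-i}\,\frac{\|H-G_i\|}{1+\|G_i\|}=\frac{\partial\varphi}{\partial U_i}\qquad\text{for all }i.$$

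The distances to a dense sequence determine $H$. ∎

In the classical case the suitable weights can be described completely.

**Theorem 11.** *Let $B$ be a Hilbert space, $\Phi(t)=t^2$ and $k\ge2$. For positive nonincreasing weights, the following are equivalent.*

a) *For every separating law with $E\|X\|^2<\infty$, the weighted empirical $k$-means converge a.s. to a $k$-mean.*

b) *$\sum w_j=\infty$ and $\sum w_j^2<\infty$.*

*In that case $F(H_n)-V_k=o(1/W_n)$ a.s. for all such laws.*

For instance, $w_j=1/(\sqrt j\log(j+1))$ gives the rate $o(n^{-1/2}\log n)$.

*Proof.* Assume b). The proof of Theorem 8 uses only that $W_n\to\infty$ and that the sample is a.s. regular, and (R1) follows from (4). Put $N_n=L_n-W_n(F-V_k)$. Since $F\ge V_k$, (R2) will follow if $N_n$ a.s. converges uniformly on each $K_\rho$ containing $H^0$.

We argue as in [2]. Write $g_H=\psi_H-\psi_{H^0}$, where $\psi_H(x)=\min_i(\|h_i\|^2-2\langle x,h_i\rangle)$. For a class $\mathscr F$ of functions and independent random signs $\epsilon_j$, put

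$$r(\mathscr F)=E\sup_{\psi\in\mathscr F}\sum_{m<j\le n}\epsilon_jw_j\psi(X_j).$$

By the contraction principle [13, Chapter 4], replacing each $\psi$ by $|\psi|$ does not increase $r$. As $\min(s,t)=(s+t-|s-t|)/2$, the class of minima of a member of $\mathscr F$ and a member of $\mathscr F'$ has $r\le r(\mathscr F)+r(\mathscr F')$. Hence

$$r(\{\psi_H:H\in K_\rho\})\le k\big(\rho^2+2\rho(E\|X\|^2)^{1/2}\big)\Big(\sum_{j>m}w_j^2\Big)^{1/2}.$$

Since $N_n-N_m$ vanishes at $H^0$, symmetrization bounds $E\sup_{K_\rho}|N_n-N_m|$ by four times this quantity. This supremum is a submartingale in $n$, so Doob's inequality shows that $\{N_n\}$ is a.s. uniformly Cauchy on $K_\rho$. This proves a).

The limit of $N_n$ is continuous and agrees with $Z$ on the $k$-means. Along a subsequence with $H_n\to H$, both $L_n(H_n)$ and $N_n(H_n)$ therefore tend to $Z(H)$. Their difference is $W_n(F(H_n)-V_k)$, which proves the last assertion.

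For the converse, let $P$ be uniform on the $k+1$ points $-1,0,1$ and $10i$, $1\le i\le k-2$, of a line through the origin. It has two $k$-means. One replaces the pair $\{-1,0\}$ by $-1/2$, and the other replaces $\{0,1\}$ by $1/2$. This law is separating. Let $H_n$ be exact minimizers of (2).

Suppose that $\sum w_j<\infty$. On the event $X_1=\dots=X_m=0$, comparison with the set $\{0\}$ gives $w_1d(0,H_n)^2\le C\sum_{j>m}w_j$, where $C$ depends only on $k$. For large $m$ this excludes convergence to either $k$-mean, on an event of positive probability.

Suppose that $\sum w_j^2=\infty$, and let $p_x$ be the total weight of the observations equal to $x$ among the first $n$. If $H_n$ is close to the first $k$-mean, its cost is at least $p_{-1}p_0/(p_{-1}+p_0)$. The optimal cost is at most $p_1p_0/(p_1+p_0)$. So convergence to the first $k$-mean forces $p_1-p_{-1}\ge0$ eventually. Likewise, convergence to the second forces $p_1-p_{-1}\le0$ eventually. But $p_1-p_{-1}$ is a sum of independent, uniformly bounded, symmetric variables whose variances have infinite sum. It is therefore a.s. unbounded in both directions. ∎

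Proposition 7 has applications beyond Banach spaces.

**Theorem 12.** *Let $\Theta$ be a compact metric space which, for some $C,s>0$ and all $0<\varepsilon\le1$, can be covered by at most $\exp(C\varepsilon^{-s})$ balls of radius $\varepsilon$. Let $X$ take values in a Polish space, with support $S$. Let $\ell:\Theta\times S\to\mathbb R$ be bounded, continuous, and Lipschitz in $\theta$ uniformly in $x$. Suppose that distinct minimizers of $E\ell(\theta,X)$ give distinct functions $\ell(\theta,\cdot)$. Then any minimizers $\theta_n$ of $\sum_{j\le n}j^{-1}\ell(\theta,X_j)$ converge a.s. to a minimizer of $E\ell(\theta,X)$.*

*Proof.* Fix a minimizer $\theta^0$ of the expectation, put $g_\theta=\ell(\theta,\cdot)-\ell(\theta^0,\cdot)$, and define $L_n$ as before. Hoeffding's Inequality on an $n^{-1/(4s)}$-net gives (7) with $a_n=n^{1-\alpha}$, where $\alpha=\min\{1/8,1/(4s)\}$. As in Corollary 5, (R2) holds. As in Lemma 6, with compactness in place of weak compactness, the cluster points of $\{\theta_n\}$ minimize $Z$, and $\min L_n\to\min Z$.

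By (4) and the Lipschitz condition, $L_n(\theta)/W_n\to Eg_\theta(X)$ uniformly, a.s. Since $L_n(\theta_n)\le0$, the cluster points also minimize the expectation. By Proposition 7 their loss functions differ by constants, and these constants must be zero. ∎

This covers, for example, the Fréchet means of every law with full support on a compact connected Riemannian manifold.

## 4. When No Strong Law Is Possible

A *rule* is a sequence $T_n=T_n(X_1,\dots,X_n,U)$ of Borel maps into $B^k$, where $U$ is an independent randomization as in Theorem 10. By *solutions* we mean $k$-means or best $k$-nets, according to the problem. A rule is *finitely consistent* if, under every finitely supported law, the distance from $T_n$ to the set of solutions tends to zero in probability.

**Lemma 13.** *Let $\chi:B^k\to\mathbb R$ be Lipschitz for the Hausdorff distance, and let $\alpha<\beta$. Suppose that finitely supported measures $\nu_1\le\nu_2\le\cdots$, with $\nu_1(B)\ge1$, can be constructed successively so that:*

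a) *the mass added at each step can be made arbitrarily small;*

b) *every solution for $\nu_j$ satisfies $\chi\ge\beta$ if $j$ is odd, and $\chi\le\alpha$ if $j$ is even.*

*Then, for every finitely consistent rule, the construction can be carried out so that $\nu=\lim\nu_j$ is finite and $T_n$ diverges a.s. under $P=\nu/\nu(B)$.*

*Proof.* Fix $\alpha<\alpha'<\beta'<\beta$. Let $A_j$ be the event $\chi(T_{n_j})>\beta'$ for odd $j$, and $\chi(T_{n_j})<\alpha'$ for even $j$. Given $\nu_j$, choose $n_j>n_{j-1}$ so that $A_j$ has probability at least $1-2^{-j}$ under $P_j=\nu_j/\nu_j(B)$. Then add mass at most $2^{-j}/n_j$.

The total variation distance between $P$ and $P_j$ is at most $2^{1-j}/n_j$. So under $P$ the event $A_j$ has probability at least $1-3\cdot2^{-j}$, and the Borel–Cantelli Lemma applies. ∎

**Theorem 14.** *Let $k\ge2$. There is a rule which converges a.s. to a $k$-mean under every law with $V_k<\infty$ if and only if $\Phi(t+1)/\Phi(t)\to1$.*

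*Proof.* If (3) holds, let $T_n$ be the first $G_i$ at which the criterion of Theorem 10 is within $1/n$ of its infimum.

Suppose that (3) fails. There is then $\gamma>0$ such that $\Phi(t+1)\ge(1+\gamma)\Phi(t)>0$ for arbitrarily large $t$, and $\Phi$ is unbounded. We show that every finitely consistent rule diverges a.s. under some law with $V_k<\infty$.

Our measures will lie on a line $\mathbb Re$, with $\|e\|=1$. Let $u$ be a functional with $\|u\|=u(e)=1$. The projection $x\mapsto u(x)e$ does not increase distances, so it carries their $k$-means to $k$-means within the line. We take $\chi(H)=\max_iu(h_i)$, and may thus work in $\mathbb R$.

*The initial measure.* Let $m=\max\{t:\Phi(t)=0\}$, $v=\Phi(m+3)$ and $\lambda=\Phi(m+1)/2$. Choose $\delta\in(0,1)$ with $\Phi(m+3-\delta)\ge v-\lambda$. Let $A$ be a symmetric set of $k-1$ points with spacing $2m+3$, and put

$$b=\max A+m+\delta,\qquad D=\max A+2m+3.$$

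Let $\nu_0$ give mass one to each of $\pm D$, and mass $(v+\lambda)/\Phi(m+\delta)$ to each point of $A$. Consider the compact classes

$$\mathscr A_+=\{H\subset[-b,2D]:\max H\ge b+1\},\qquad\mathscr A_-=-\mathscr A_+.$$

Moving the leftmost point of $A$ by $m$ to the left, and adding $D$, gives a member of $\mathscr A_+$ with cost $v$.

We claim that every $H\notin\mathscr A_+\cup\mathscr A_-$ has cost at least $v+\lambda$. This is clear if some point of $A$ is farther than $m+\delta$ from $H$. Otherwise $k-1$ centers lie in $[-b,b]$, and the remaining one has absolute value less than $b+1$ or greater than $2D$. The points $\pm D$ then contribute at least $\Phi(D-b)+\Phi(D-b-1)\ge v+\lambda$.

*The alternation.* Let $v_j^\pm$ be the least cost of $\mathscr A_\pm$ under $\nu_j$, so that $v_0^+=v_0^-\le v$. Put $\Delta_0=0$, and take $\Delta_j>0$ for $j\geq1$ with $(1+2/\gamma)\sum\Delta_j<\lambda$. We arrange that $v_j^--v_j^+=(-1)^{j+1}\Delta_j$.

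Let $j$ be odd; the even case is the mirror image. Choose $t\ge2D$ with $\Phi(t-b)\ge(1+\gamma)\Phi(t-b-1)>0$. Add mass $\varepsilon$ at $t$, and write $s=\varepsilon\Phi(t-b-1)$. The least cost of $\mathscr A_+$ grows by at most $s$, and that of $\mathscr A_-$ by at least $(1+\gamma)s$. Both are continuous in $\varepsilon$. So some $\varepsilon>0$ gives the required difference, and it satisfies

$$s\le(\Delta_{j-1}+\Delta_j)/\gamma.$$

Taking $t$ large makes $\varepsilon$ as small as we wish.

At this step $\max(v^+,v^-)$ grows by at most $s+\Delta_j$, so it stays below $v+\lambda$ throughout. Therefore all the $k$-means of $\nu_j$ lie in $\mathscr A_+$ for odd $j$, and in $\mathscr A_-$ for even $j\ge2$. Lemma 13 applies with $\alpha=b$ and $\beta=b+1$.

Finally, the sets $\{H\in\mathscr A_+:\int f_H\,d\nu_j\le v+\lambda\}$ are nonempty, compact and decreasing. A common point has finite cost under $\nu$, by monotone convergence. So the limit law has $V_k<\infty$. ∎

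The example in [4] shows that certain empirical best nets diverge. The next theorem shows that no other choice of estimator avoids divergence in general.

**Theorem 15.** *Let $\dim B\ge2$ and $k\ge2$. Every finitely consistent rule for best $k$-nets diverges a.s. under some compactly supported law.*

*Proof.* Take an Auerbach basis of a plane in $B$, that is, unit vectors $x,y$ with $\|sx+ty\|\ge\max(|s|,|t|)$. By uniform convexity there is $r\in(1,9/8)$ such that $\|e\|=1$ and $\|e\pm z\|\le r$ imply $\|z\|\le1/8$. Let $1<r_1<r_2<\dots<r$.

Let $A$ be a set of $k-2$ points at distance at least 10 from the origin and from each other. Start with unit masses on $A$. At step $j$, add positive masses at the four points $\pm r_jx\pm y$ if $j$ is odd, and at $\pm x\pm r_jy$ if $j$ is even. Use unit masses when $j=1$.

Let $j$ be odd. By strict convexity, $\|(r_i-1)x\pm y\|<r_i$ for every $i$. So $A\cup\{x,-x\}$ covers the support of $\nu_j$ with radius less than $r_j$, and hence so does every best $k$-net $H$.

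Of the balls of $H$, $k-2$ are needed for $A$, and these contain none of the other points. Among the points $\pm r_jx\pm y$, two with opposite signs of $x$ are at distance at least $2r_j$ and cannot share a ball. So one of the remaining balls contains $r_jx\pm y$, and the other contains $-r_jx\pm y$. By the choice of $r$, their centers are within $1/4$ of $x$ and $-x$. Hence $d(y,H)\ge3/4$.

For even $j$ the same argument gives $d(y,H)\le1/4$. Apply Lemma 13 with $\chi(H)=d(y,H)$. ∎

There is no conflict with the observation in [4] that best $k$-nets are $k$-means for a suitable loss. They are the $k$-means for $\Phi(t)=(t-r)_+$, where $r$ is the optimal radius, and this loss depends on the unknown law. If $r$ is known, Theorem 10 with $w_j=1/j$ does give a.s. convergence to a best $k$-net, without uniqueness.

We close with a case in which the random limit can be written down.

**Example.** Let $X$ be uniform on $\{-1,0,1\}$, with $k=2$ and $\Phi(t)=t^2$. The 2-means are $H=\{-1/2,1\}$ and $G=\{-1,1/2\}$. With equal weights the empirical 2-means diverge a.s., by the proof of Theorem 11 and Lemma 1. With $w_j=1/j$, since $f_H(x)-f_G(x)=-x/4$ on the support,

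$$Z(H)-Z(G)=-\frac14\sum_{j\ge1}\frac{X_j}j.$$

This random harmonic series is a.s. nonzero, by Proposition 7. The weighted empirical 2-means converge to $H$ if it is positive and to $G$ if it is negative.
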